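# Optimal Edge Isoperimetry on Matroids and the Takagi Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We find the best edge-isoperimetric inequality, as a function of density, that holds on the bases-exchange graphs of all matroids. If a matroid has $N$ bases then any $xN$ of them are joined to the rest by at least $N\,T(x)$ edges, where $T$ is the Takagi function, and $T(x)$ cannot be increased at any rational $x$. The proof rests on a comparison theorem, which transfers entropy inequalities from the triangle to every matroid with no two-element component. For that class we also obtain sharp small-set and log-Sobolev inequalities.

## 1. INTRODUCTION

A random walk on the bases of a matroid mixes rapidly if the bases-exchange graph has no small cuts. Feder and Mihail [8] showed that this graph has cutset expansion at least one when the matroid is balanced. Montenegro and Son [14] took the size of the set into account. They proved that in a balanced matroid with $N$ bases, every set $S$ of at most $N/2$ bases satisfies

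$$|Cut(S)|\ \ge\ |S|\log_2\frac{N}{|S|}, \tag{1}$$

and they used this to bound the mixing time and log-Sobolev constant of the bases-exchange walk. Jerrum and Son [11] later found the correct worst-case order of that constant on balanced matroids.

The theory of log-concave polynomials removed the need for balance. Anari, Liu, Oveis Gharan and Vinzant [1] proved expansion one for all matroids, and Cryan, Guo and Mousa [5] proved the corresponding contraction of entropy. The closest work to ours is by Ercan [7], who established (1) for all matroids and determined its equality cases. He also found the optimal universal log-Sobolev constant, showed that the graph Laplacian has spectral gap at least three unless the matroid has a two-element component, and gave further improvements for simple matroids in terms of a parameter depending on the matroid.

Inequality (1) is exact only when $|S|/N$ is a power of $1/2$. On the cube the truth is known for every size. By the theorem of Harper [10] and Bernstein [2], the smallest cut of a set of density $x$ has $N\,T(x)$ edges, where $T$ is the nowhere differentiable function of Takagi [9, 13].

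Our main result (Theorem 4.1) is that every matroid satisfies the same bound,

$$|Cut(S)|\ \ge\ N\,T\big(|S|/N\big).$$

Thus among matroids with $2^d$ bases the $d$-cube has the smallest cuts of every size simultaneously. The bound is strictly stronger than (1) at every density that is not a power of $1/2$; at density $1/3$, for instance, it gives $2N/3$ edges in place of about $0.528N$. It cannot be improved at any density, even for balanced matroids.

Our second result (Theorem 3.1) is the tool behind the first. Suppose that the entropy of a function on a triangle is bounded by a sum of symmetric costs on the three edges, with no cost for equal values. We show that the same bound then holds on every matroid with no two-element component, and in particular on every connected matroid with at least three elements. For these matroids $\log_2$ in (1) improves to $2\log_3$, and the universal log-Sobolev bound of [7] improves by a factor $1/\ln 2$. Both constants are sharp for the class.

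The proof starts from the entropy contraction of [5] and a decomposition of the bases along parallel classes. Ercan uses such a decomposition, together with a weighted inequality on the simplified matroid, for his spectral bound, and decompositions of entropy of this general kind appear in [12]. The new step is a nonlinear argument that pays for exchanges inside parallel pairs with the slack on neighbouring edges.

Section 2 fixes notation and states the results we quote. Section 3 proves the comparison with the triangle and Section 4 proves the main theorem. Section 5 contains remarks and open problems, and the Appendix proves an elementary lemma.

## 2. PRELIMINARIES

We follow [15] for matroid terminology. Throughout, $M$ is a matroid of rank $n$ on $m$ elements, $\mathcal B$ is its set of bases, and $N=|\mathcal B|$. In the *bases-exchange graph* $G(M)$ two bases are adjacent if they differ by a single exchange. A sum over $B\sim B'$ counts each edge once, and $Cut(S)$ is the set of edges between $S$ and $\mathcal B\setminus S$.

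The graph $G(M)$ is connected, and it is the Cartesian product of the graphs of the components of $M$. A component with one, two or three elements contributes a point, an edge or a triangle respectively.

Given positive weights $w$ on a finite set $X$ and $f:X\to[0,\infty)$ with weighted mean $\bar f$, the (unnormalized) *entropy* is

$$H_w(f)=\sum_{x} w(x)f(x)\ln\frac{f(x)}{\bar f}=\inf_{t>0}\sum_x w(x)\Big(f(x)\ln\frac{f(x)}{t}-f(x)+t\Big),$$

where $0\ln 0=0$. We drop $w$ when all weights are $1$, and on small sets we list weights and values, as in $H_{2,1}(a,b)$.

In the second formula each summand is nonnegative and jointly convex in $(f(x),t)$. Hence $H_w(f)$ is nonnegative, convex in $f$, and nondecreasing in each weight. It is also homogeneous of degree one in $f$ and in $w$. If $X$ is split into blocks $X_i$ with total weights $W_i$ and means $\bar f_i$, we have the *chain rule*

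$$H_w(f)=H_{(W_i)}\big((\bar f_i)\big)+\sum_i H_w(f|_{X_i}).$$

**THEOREM 2.1 (CRYAN, GUO & MOUSA).** *Give the elements of $M$ positive weights $y_e$ and put $w(B)=\prod_{e\in B}y_e$. For $f:\mathcal B\to[0,\infty)$ and $1\le j\le n$,*

$$H_w(f)\ \le\ \binom{n-1}{j-1}^{-1}\sum_{I}H_w\big(f|_{\{B\,:\,B\supseteq I\}}\big),$$

*where $I$ runs over the independent sets of size $n-j$.*

This restates Lemma 11 of [5], which applies because $w$ is strongly log-concave [1, 4]. Iterating that lemma shows that conditioning on a random $(n-j)$-subset of the basis retains at most a fraction $1-j/n$ of the entropy. The chain rule then gives the form above, since $\frac jn\binom nj=\binom{n-1}{j-1}$.

We need three special cases. Taking $j=1$ in a partition matroid gives, for $f$ on a Cartesian product of finite sets,

$$H(f)\le\sum_L H(f|_L), \tag{2}$$

where $L$ runs over the axis-parallel lines. Taking $j=1$ in the dual matroid with weights $1/y_e$ gives

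$$H_w(f)\le\sum_U H_w\big(f|_{\{B\,:\,B\subseteq U\}}\big), \tag{3}$$

where $U$ runs over the spanning sets of size $n+1$. Finally, the $k$ bases of a $k$-element circuit can be given arbitrary positive weights. So $j=1,2$ show that for any weights on a set $X$ of $k\ge3$ points,

$$H_w(f)\le\sum_{K\subseteq X,\ |K|=2}H_w(f|_K),\qquad H_w(f)\le\frac1{k-2}\sum_{K\subseteq X,\ |K|=3}H_w(f|_K). \tag{4}$$

The *bases-exchange walk* of [8, 14] crosses each edge at the current basis with probability $p=1/(2mn)$ and otherwise stays put. Its *spectral gap* $\lambda$ and *log-Sobolev constant* $\rho$ are the largest constants such that, for all real $g$,

$$\lambda\sum_B(g(B)-\bar g)^2\le p\sum_{B\sim B'}(g(B)-g(B'))^2,\qquad \rho\,H(g^2)\le p\sum_{B\sim B'}(g(B)-g(B'))^2 .$$

Let $\tau$ be the time needed by the walk, run in continuous time at rate one, to come within variation distance $e^{-1}$ of uniform from every start. The following facts are from [6].

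**THEOREM 2.2 (DIACONIS & SALOFF-COSTE).**

*(i) For real $a,b,c$ we have $H(a^2,b^2,c^2)\le \ln 2\,\big[(a-b)^2+(b-c)^2+(c-a)^2\big]$, with equality at $(2,1,1)$.*

*(ii) If $N\ge3$ then $\tau\le\frac1{4\rho}\ln\ln N+\frac2\lambda$.*

Writing $\|x\|$ for the distance from $x$ to the nearest integer, the *Takagi function* is

$$T(x)=\sum_{k\ge0}2^{-k}\|2^kx\|.$$

It is continuous, with $T(0)=0$ and $T(x)=T(1-x)$. Pairing consecutive terms and using $\|y\|+\frac12\|2y\|\le\frac12$ shows that $T\le 2/3$. All three parts of the next theorem are proved by Lev [13]; part (iii) is originally due to Boros [3].

**THEOREM 2.3.**

*(i) The first $k$ vertices of the $d$-cube in binary order have a cut of exactly $2^d\,T(k/2^d)$ edges.*

*(ii) For $0<x\le1$ we have $x\log_2\frac1x\le T(x)\le x\log_2\frac4{3x}$.*

*(iii) For all real $x,y$ we have $2\,T\big(\frac{x+y}2\big)\le T(x)+T(y)+|x-y|$.*

## 3. ENTROPY AND EDGE-ISOPERIMETRY ON MATROIDS WITHOUT TWO-ELEMENT COMPONENTS

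Inequality (3) bounds entropy by a sum over cliques of $G(M)$, one for each fundamental circuit. Cliques with three or more vertices reduce to triangles by (4). The obstacle is the two-vertex cliques, which come from parallel pairs. We show that these cause no loss unless the pair is a component.

### 3.1 Isoperimetry

**DEFINITION 3.1.** *Let $J\subseteq[0,\infty)$. A symmetric function $\varphi:J\times J\to\mathbb R$ is* admissible *if $\varphi(a,a)=0$ and*

$$H(a,b,c)\le\varphi(a,b)+\varphi(b,c)+\varphi(c,a)\qquad\text{for all }a,b,c\in J.$$

Two convex functions on $[0,\infty)^2$ will appear repeatedly:

$$h(a,b)=H_{1,1/2}(a,b)=\tfrac12H(a,a,b),\qquad \psi(a,b)=\max\{h(a,b),h(b,a)\}.$$

Testing admissibility on $(a,a,b)$ and $(b,b,a)$ gives

$$\varphi\ge\psi\ge h\quad\text{on }J\times J. \tag{5}$$

**THEOREM 3.1 (COMPARISON WITH THE TRIANGLE).** *Let $M$ have no two-element component and let $\varphi$ be admissible on $J$. Then every $f:\mathcal B\to J$ satisfies*

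$$H(f)\le\sum_{B\sim B'}\varphi\big(f(B),f(B')\big).$$

**Proof** Loops do not affect $G(M)$, so assume there are none. Let $\hat M$ be the simplification of $M$, whose elements are the parallel classes. Every circuit of $\hat M$ has at least three elements. Call a class *short* if it has exactly two elements. No short class is a coloop of $\hat M$, since it would then be a component of $M$.

For a set $A$ of classes let $X_A=\prod_{P\in A}P$, and regard its points as subsets of the ground set. The sets $X_A$, with $A$ a basis of $\hat M$, partition $\mathcal B$. An edge of $G(M)$ is *inner* if both ends lie in the same $X_A$, and *outer* otherwise. The *cost* of an edge $BB'$ is $\varphi(f(B),f(B'))$.

*Step 1: inner edges.* Let $w(A)=|X_A|=\prod_{P\in A}|P|$ and let $F(A)$ be the mean of $f$ on $X_A$. The chain rule and (2) give

$$H(f)\le H_w(F)+\sum_L H(f|_L),$$

where $L$ runs over the axis-parallel lines of all the sets $X_A$. These lines are cliques, and their edges partition the inner edges.

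If $L$ has $k\ge3$ points then each of its edges lies in $k-2$ of its triples. By (4) and admissibility, $H(f|_L)$ is then at most the total cost of the edges of $L$. If $L$ has two points, with values $a$ and $b$, then $H(f|_L)\le\varphi(a,b)+\delta(a,b)$, where

$$\delta(a,b)=\max\{0,\ H(a,b)-\varphi(a,b)\}.$$

We call $\delta(a,b)$ the *deficit* of the line. It remains to prove that

$$H_w(F)+(\text{sum of all deficits})\ \le\ (\text{total cost of the outer edges}). \tag{6}$$

*Step 2: reduction to one circuit.* Let $U$ be a spanning set of $\hat M$ of size $n+1$, and let $C$ be its unique circuit. The bases of $\hat M$ inside $U$ are the sets $U-P$ with $P\in C$. For $z\in X_U$ and $P\in C$, let $f_P(z)$ be the value of $f$ on the basis obtained from $z$ by removing its element of $P$. Thus $f_P$ does not depend on the $P$-coordinate.

With $\mathbb E$ denoting the average over $z\in X_U$, put

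$$a_P=\mathbb E f_P=F(U-P),\qquad \Gamma_{PQ}=\mathbb E\,\varphi(f_P,f_Q).$$

For distinct $P,R\in C$ with $R$ short, let $z^R$ be $z$ with its $R$-coordinate switched, and put

$$D_{PR}=\frac1{2|P|}\,\mathbb E\,\delta\big(f_P(z),f_P(z^R)\big).$$

Put $D_{PR}=0$ if $R$ is not short. Finally, let $\omega_P=1/2$ if $P$ is short and $\omega_P=1$ otherwise. All of these quantities depend on $U$. We compare them with the three terms of (6).

- An outer edge $BB'$ is specified by $z=B\cup B'$, which lies in a unique $X_U$, together with the two classes $P,Q\in C$ involved in the exchange. Every such choice gives an outer edge. So the total cost of the outer edges is $\sum_U|X_U|\sum_{\{P,Q\}\subseteq C}\Gamma_{PQ}$.

- We have $w(U-P)=|X_U|/|P|\le|X_U|\,\omega_P$. Applying (3) to $\hat M$, and then monotonicity in the weights, gives $H_w(F)\le\sum_U|X_U|\,H_\omega\big((a_P)_{P\in C}\big)$.

- If $R$ is short, each line of $X_{U-P}$ in direction $R$ arises from $2|P|$ points $z\in X_U$. So these lines have total deficit $|X_U|D_{PR}$. Now take any line of any $X_A$ in a short direction $R$. As $R$ is not a coloop, some class $P\notin A$ has $R$ in its fundamental circuit, so the line is counted for $U=A+P$. Deficits are nonnegative, so their sum is at most $\sum_U|X_U|\sum_{(P,R)}D_{PR}$, the inner sum being over ordered pairs in $C$.

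Set $\Psi_{PQ}=\Gamma_{PQ}-D_{PQ}-D_{QP}$. Then (6) will follow if, for each $U$,

$$H_\omega\big((a_P)_{P\in C}\big)\le\sum_{\{P,Q\}\subseteq C}\Psi_{PQ}. \tag{7}$$

*Step 3: paying for the deficits.* Let $P,R\in C$ be distinct with $R$ short. Fix $z$ and write

$$\alpha=f_P(z),\qquad \beta=f_P(z^R),\qquad \gamma=f_R(z)=f_R(z^R).$$

The chain rule gives $H(\alpha,\beta,\gamma)=H(\alpha,\beta)+2h\big(\frac{\alpha+\beta}2,\gamma\big)$. By admissibility,

$$H(\alpha,\beta)-\varphi(\alpha,\beta)\le\varphi(\alpha,\gamma)+\varphi(\beta,\gamma)-2h\Big(\frac{\alpha+\beta}2,\gamma\Big).$$

The right side is nonnegative by (5) and the convexity of $h$, so it also bounds $\delta(\alpha,\beta)$. Averaging over $z$ and applying Jensen's inequality to $h$, we obtain

$$|P|\,D_{PR}\le\Gamma_{PR}-h(a_P,a_R). \tag{8}$$

If $P$ is not short then $D_{RP}=0$, and (8) gives $\Psi_{PR}\ge h(a_P,a_R)$. If $P$ is short too, then (8) in both orders gives

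$$\Psi_{PR}\ge\tfrac12\big(h(a_P,a_R)+h(a_R,a_P)\big)\ge H_{1/2,1/2}(a_P,a_R).$$

Together these say that

$$\Psi_{PR}\ge H_{\omega_P,\omega_R}(a_P,a_R)\qquad\text{if at least one of }P,R\text{ is short}. \tag{9}$$

For the other pairs, (5) and the convexity of $\psi$ give

$$\Psi_{PQ}=\Gamma_{PQ}\ge\psi(a_P,a_Q)\qquad\text{if neither }P\text{ nor }Q\text{ is short}. \tag{10}$$

*Step 4: triples.* We have $|C|\ge3$, and each pair in $C$ lies in $|C|-2$ triples. So by the second part of (4), inequality (7) follows once we show, for all distinct $P,Q,R\in C$, that

$$H_{\omega_P,\omega_Q,\omega_R}(a_P,a_Q,a_R)\le\Psi_{PQ}+\Psi_{QR}+\Psi_{RP}. \tag{11}$$

If none of the three classes is short, then convexity and admissibility give

$$H(a_P,a_Q,a_R)\le\mathbb E\,H(f_P,f_Q,f_R)\le\Gamma_{PQ}+\Gamma_{QR}+\Gamma_{RP},$$

which is (11). If at least two are short, then (9) applies to all three pairs, and (11) follows from the first part of (4). If only $R$ is short, then by (9) and (10) the right side of (11) is at least $\psi(a_P,a_Q)+h(a_P,a_R)+h(a_Q,a_R)$. This case is settled by the following lemma, which is proved in the Appendix.

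**LEMMA 3.1.** *For all $a,b,c\ge0$,*

$$H_{1,1,1/2}(a,b,c)\le\psi(a,b)+h(a,c)+h(b,c).$$

This proves (11), hence (7), (6) and the theorem. □

Each admissible function now gives an inequality on matroids. Part (ii) below is Ercan's spectral bound [7]; we rederive it because Section 4 uses it.

**THEOREM 3.2.** *Let $M$ have no two-element component.*

*(i) Every nonempty $S\subseteq\mathcal B$ satisfies*

$$|Cut(S)|\ge 2\,|S|\log_3\frac N{|S|}.$$

*(ii) Every real function $g$ on $\mathcal B$ satisfies $3\sum_B(g(B)-\bar g)^2\le\sum_{B\sim B'}(g(B)-g(B'))^2$. In particular $|Cut(S)|\ge3Nx(1-x)$ when $|S|=xN$.*

**Proof** For (i) take $J=\{0,1\}$ and $\varphi(0,1)=\frac12\ln3$. This is admissible because $H(1,0,0)=\ln3$ and $H(1,1,0)=\ln\frac94$. Apply Theorem 3.1 to the indicator of $S$, whose entropy is $|S|\ln(N/|S|)$.

For (ii) assume $|g|\le1$ and take $J=[1-\epsilon,1+\epsilon]$ with $0<\epsilon<1$. By Taylor's theorem, any $J$-valued function $f$ on a finite set has

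$$\frac{\sum(f-\bar f)^2}{2(1+\epsilon)}\le H(f)\le\frac{\sum(f-\bar f)^2}{2(1-\epsilon)}.$$

On three points $\sum(f-\bar f)^2$ is one third of the sum of the squared differences, so $\varphi(a,b)=(a-b)^2/(6-6\epsilon)$ is admissible. Apply Theorem 3.1 to $f=1+\epsilon g$, divide by $\epsilon^2$ and let $\epsilon\to0$. □

**Example 3.3 :** Let $M$ be a direct sum of three-element components, and let $S$ be obtained by fixing a basis in $j$ of them. Then $|S|=3^{-j}N$ and each member of $S$ has $2j$ neighbours outside $S$. So (i) is an equality.

### 3.2 Rapid Mixing

Ercan [7] showed that $\rho\ge1/(2mn)$ for every matroid with $N\ge2$, with equality exactly when there is a two-element component. We can now give the sharp bound for all the remaining matroids.

**THEOREM 3.4.** *If $M$ has at least two bases and no two-element component, then the bases-exchange walk satisfies*

$$\rho\ge\frac1{2mn\ln2},\qquad \tau\le\frac{\ln2}2\,mn\ln\ln N+\frac43\,mn.$$

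*The first bound is an equality whenever $M$ has a three-element component.*

**Proof** By Theorem 2.2(i), the function $\varphi(a,b)=\ln2\,(\sqrt a-\sqrt b)^2$ is admissible on $[0,\infty)$. Apply Theorem 3.1 to $g^2$. Since $\big||s|-|t|\big|\le|s-t|$, this gives $\rho\ge p/\ln2$. If there is a three-element component, equality holds for the function taking values $2,1,1$ on its three bases.

Theorem 3.2(ii) gives $\lambda\ge3p$, and the hypotheses force $N\ge3$. The bound on $\tau$ now follows from Theorem 2.2(ii). □

## 4. INDUCTION AND EDGE-ISOPERIMETRY ON ALL MATROIDS

The two bounds of Theorem 3.2 together dominate the Takagi function. This leaves only the two-element components, which we restore one at a time.

### 4.1 Edge-Isoperimetry

**THEOREM 4.1 (OPTIMAL MATROID EDGE-ISOPERIMETRY).** *Let $M$ be any matroid, with $N$ bases. Every set $S$ of bases satisfies*

$$|Cut(S)|\ \ge\ N\,T\!\left(\frac{|S|}N\right).$$

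*If equality holds, then membership of a basis in $S$ depends only on its intersection with the components of $M$ that have two or three elements.*

**Proof** We use induction on the number of two-element components.

Suppose first that there are none, and let $x=|S|/N$. Both claims are unchanged by complementing $S$ and are trivial for $S=\emptyset$, so assume $0<x\le1/2$. If $x\ge1/3$, Theorem 3.2(ii) gives

$$\frac{|Cut(S)|}N\ge3x(1-x)\ge\frac23\ge T(x).$$

If $x\le1/3$, Theorems 3.2(i) and 2.3(ii) give

$$\frac{|Cut(S)|}N\ge x\Big(2+2\log_3\frac1{3x}\Big)\ge x\Big(2+\log_2\frac1{3x}\Big)\ge T(x),$$

where the middle step uses $\log_34>1$. In both displays the middle inequality is strict unless $x=1/3$.

Equality therefore forces $x=1/3$, and makes $1_S-1/3$ extremal in Theorem 3.2(ii). This function is then an eigenvector of the graph Laplacian with eigenvalue $3$. So every basis in $S$ has exactly two neighbours outside $S$, and every basis outside $S$ has exactly one neighbour in $S$.

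Fix $B\in S$ and consider its *fundamental graph*, which joins $e\in B$ to $e'\notin B$ when $B-e+e'$ is a basis. The components of this graph are the components of $M$ [15, Section 4.3]. Call the edge $ee'$ *outgoing* if $B-e+e'\notin S$.

Two edges with a common endpoint give adjacent bases. If just one of them were outgoing, its basis would have two neighbours in $S$. So the outgoing edges form a union of components. There are exactly two outgoing edges and no component is a single edge, so they form one component with three elements.

Thus every edge of $Cut(S)$ is an exchange within a three-element component. The graphs of the other components are connected, so membership in $S$ does not depend on them.

For the induction step let $M=M'\oplus U_{1,2}$. Then $G(M)$ consists of two copies of $G(M')$, with corresponding vertices joined. Let $S_0,S_1\subseteq\mathcal B(M')$ be the two sections of $S$, with densities $x$ and $y$. By induction and Theorem 2.3(iii),

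$$|Cut(S)|=|Cut(S_0)|+|Cut(S_1)|+|S_0\triangle S_1|\ \ge\ \frac N2\big(T(x)+T(y)+|x-y|\big)\ \ge\ N\,T\Big(\frac{x+y}2\Big).$$

Equality for $S$ forces equality for $S_0$ and $S_1$, which gives the second claim. □

In particular, if $M$ is connected with at least four elements then the inequality is strict for every nonempty proper subset $S$.

**Example 4.2 :** The $d$-cube is the graph of a direct sum of $d$ copies of $U_{1,2}$. By Theorem 2.3(i) it attains the bound for every value of $|S|$.

The bound is also optimal at an arbitrary rational density $x\in(0,1)$. Let $q$ be the denominator of $x$ and add a component $U_{1,q}$, so that the graph is the product of the $d$-cube with a $q$-clique and $N=2^dq$. Write $xN=iq+s$ with $0\le s<q$. Let $S$ consist of the cliques over the first $i$ vertices of the cube and $s$ points of the next clique. Then

$$\frac{|Cut(S)|}N=\frac{q-s}q\,T\Big(\frac i{2^d}\Big)+\frac sq\,T\Big(\frac{i+1}{2^d}\Big)+\frac{s(q-s)}{2^dq},$$

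which tends to $T(x)$ as $d\to\infty$. So $T(x)$ is exactly the infimum of $|Cut(S)|/N$ over all matroids and all sets of density $x$. These examples are graphic, and hence balanced.

### 4.2 Numbering the Bases

Harper [10] used his inequality to show that the least total edge length of a numbering of the cube is $\binom N2$, where $N$ is the number of vertices. This application needs the exact bound at all densities at once, and it now extends to every matroid.

**THEOREM 4.3.** *Let $M$ be any matroid and let $2^a$ be the largest power of two dividing $N$. Every bijection $\ell:\mathcal B\to\{1,\dots,N\}$ satisfies*

$$\sum_{B\sim B'}|\ell(B)-\ell(B')|\ \ge\ \frac{N^2-2^a}2\ \ge\ \binom N2 .$$

**Proof** The left side equals $\sum_{k=0}^{N-1}|Cut(\{\ell\le k\})|$, which is at least $N\sum_{k=0}^{N-1}T(k/N)$ by Theorem 4.1. Write $N=2^aq$. As $k$ varies, $2^ik/N$ is equidistributed modulo one on the multiples of $1/d$, where $d$ is even for $i<a$ and $d=q$ for $i\ge a$. The mean of $\|\cdot\|$ over these points is $1/4$ for even $d$ and $(1-d^{-2})/4$ for odd $d$. So the mean of $T(k/N)$ is $\frac12-2^{-a-1}q^{-2}$. Multiplying by $N^2$ gives the result. □

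## 5. CONCLUDING REMARKS

### 5.1 Observations

Theorem 4.1 is strictly stronger than (1) whenever the density $x$ is not a power of $1/2$. Write $x=2^{-j}y$ with $1/2<y<1$. Then

$$T(x)-x\log_2\frac1x=2^{-j}\Big(T(y)-y\log_2\frac1y\Big).$$

This is positive because $T(y)\ge\sum_k4^{-k}\|2^ky\|=2y(1-y)$, while $\log_2(1/y)<2(1-y)$ by strict convexity.

Substituting $T$ into the deletion and contraction argument of [14] does not prove Theorem 4.1, even for balanced matroids. If an element lies in a fraction $\alpha$ of the bases, that argument guarantees $\max\{\alpha,1-\alpha\}N$ edges between these bases and the others. At $\alpha=7/16$ this is $9N/16$, whereas $T(7/16)=10/16$. The comparison with the triangle supplies the missing edges.

For the mixing time, Theorem 3.4 improves only the constant factor in the bound that follows from [7].

### 5.2 Problems

**Problem 1 :** Does every connected matroid with at least three elements have cutset expansion at least two? Theorem 3.2 gives $|Cut(S)|\ge2|S|$ for $|S|\le N/3$, but only the constant $3/2$ at $|S|=N/2$. The value two is attained by a cycle with one doubled edge, taking for $S$ the spanning trees that contain a given copy of that edge.

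**Problem 2 :** Can the constant $2/\ln3$ in front of $|S|\ln(N/|S|)$ in Theorem 3.2(i) be increased for large connected matroids? A matroid whose fundamental graph at some basis is a path on $m$ vertices has $F_{m+1}$ bases, where $F_k$ is the $k$-th Fibonacci number, and that basis has degree $m-1$. So the constant cannot exceed $(m-1)/\ln F_{m+1}$. We ask whether this value is correct for connected matroids on $m$ elements.

## APPENDIX

**Proof of Lemma 3.1.** By symmetry in $a$ and $b$, homogeneity and continuity, we may take $a=1+t$ and $b=1-t$ with $0\le t<1$, and $c>0$. Let $\eta(x)=x\ln x$ and put

$$\mu=\frac{4+c}5,\qquad \mu_\pm=\frac{2+c\pm2t}3.$$

Expanding the definitions gives

$$\Delta(t,c):=H_{1,1,1/2}(a,b,c)-h(a,c)-h(b,c)=\tfrac32\eta(\mu_+)+\tfrac32\eta(\mu_-)-\tfrac52\eta(\mu)-\tfrac12\eta(c).$$

Since $\psi(a,b)\ge h(b,a)$, it is enough to show that $\Delta(t,c)\le h(b,a)$.

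We first maximize over $c$. With $s=\sqrt{9-5t^2}\in(2,3]$,

$$\frac{\partial\Delta}{\partial c}=\frac12\ln\frac{\mu_+\mu_-}{c\mu},\qquad 45(\mu_+\mu_--c\mu)=4\big(s^2-(2+c)^2\big).$$

So the maximum is attained at $c=s-2$. Let $\Delta^*(t)=\Delta(t,s-2)$, and note that $\Delta^*(0)=0$. Because $\partial\Delta/\partial c$ vanishes at the maximum and $(s+2t)(s-2t)=9(1-t^2)$,

$$\frac{d\Delta^*}{dt}=\ln\frac{s+2t}{s-2t}=\ln\frac{u^2}{1-t^2},\qquad\text{where }u=\frac{s+2t}3.$$

The function $h(b,a)=\eta(1-t)+\frac12\eta(1+t)-\frac32\eta(1-t/3)$ also vanishes at $t=0$, and its derivative is

$$\ln\frac{\sqrt{(1+t)(1-t/3)}}{1-t}.$$

Comparing the two derivatives, it suffices to prove that

$$u^4\le(1+t)^3\Big(1-\frac t3\Big)=1+\frac83t+2t^2-\frac13t^4 .$$

As $s\le3$, we have $u^2=(9-t^2+4st)/9\le1+\frac43t-\frac19t^2$. Squaring, and using $0\le t<1$,

$$u^4\le1+\frac83t+\frac{14}9t^2-\frac8{27}t^3+\frac1{81}t^4\le1+\frac83t+\frac{14}9t^2\le1+\frac83t+2t^2-\frac13t^4 .$$

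This completes the proof. □
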